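# A Learnable Input Space on Which No RKHS Approximates the Bayes Risk for All Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A method that chooses its predictor from a fixed reproducing kernel Hilbert space (RKHS) can be universally consistent only if this space approximates the Bayes risk of every distribution. We show that such an RKHS may fail to exist although learning is possible. We construct a measurable space, necessarily not countably generated, on which a rank rule that is measurable after completion is consistent for every distribution. Yet for any countably many RKHSs on this space, some noise-free threshold problem makes all their measurable functions almost surely constant. For compact spaces, Radon distributions, and Borel kernels and rules, we then locate the gap exactly. All spaces modelled on a bounded function class are learnable if and only if the class has finite dimension at every scale. All of them carry a suitable kernel if and only if the class is stable. For binary classes these conditions are finite VC dimension and finite Littlestone dimension, respectively.

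## 1 Introduction

Let $X$ be a measurable space, $Y:=\{-1,1\}$, and P be a distribution on $X\times Y$. A loss $L$ assigns to a measurable $f:X\to\mathbb R$ the risk

$$\mathcal R_{L,\mathrm P}(f):=\int L\bigl(x,y,f(x)\bigr)\,d\mathrm P(x,y),$$

whose infimum over all measurable functions is the Bayes risk $\mathcal R^*_{L,\mathrm P}$. A method with outputs in a class $F$ can only be consistent if

$$\inf_{f\in F}\mathcal R_{L,\mathrm P}(f)=\mathcal R^*_{L,\mathrm P}. \tag{1}$$

Steinwart, Hush and Scovel [1] call such a class $(L,\mathrm P)$-*rich*. They found RKHSs that are rich for all distributions on compact metric spaces, on $\mathbb R^d$, and on countable sets. They also proved that a compact Hausdorff space has a universal kernel, that is, a continuous kernel whose RKHS is dense in $C(X)$, exactly when it is metrizable. Richness does not require continuity, however. The best conceivable extension of their results would thus be the following statement:

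> Every input space with a universally consistent learning rule carries an RKHS that approximates the Bayes classification risk of every distribution.

Later work is compatible with this statement. Suitable kernels have been constructed on further separable metric spaces [2, 3]. The metrizability obstruction has been extended to characteristic kernels, still assuming continuity [4]. The metric spaces with a universally consistent rule were characterized in [5], and all of them carry a rich RKHS by Proposition 1 below. The known lower bounds against all kernels, such as [6, 7, 8], concern dimension, margin, or sample size, and do not exclude consistency.

We disprove the statement. On an uncountable lexicographic cube, classification is no harder than on the real line, but every RKHS does no better than guessing on some noise-free threshold problem. No boundedness, continuity, or measurability is required of the kernel, and no axioms beyond ZFC are used. To our knowledge this is the first separation of kernel methods from general learning rules at the level of universal consistency. For Radon distributions and Borel kernels, we also extend the positive results of [1] to all weakly compact subsets of Banach spaces, and we determine which finite combinatorial conditions guarantee a rich kernel.

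Section 2 introduces the spaces we work with, Section 3 states the results, and Section 4 contains the proofs.

## 2 Preliminaries: Input Spaces and their Distributions

We put $\operatorname{sign}t:=1$ for $t>0$ and $\operatorname{sign}t:=-1$ otherwise. The classification risk is $\mathcal R_{\mathrm P}(f):=\mathrm P(\operatorname{sign}f(x)\ne y)$, with Bayes risk $\mathcal R^*_{\mathrm P}$. As in [1], a loss is a P-*integrable Nemitski loss* if $L(x,y,t)\le b(x,y)+h(|t|)$ for a P-integrable $b$ and an increasing $h:[0,\infty)\to[0,\infty)$.

**Definition 1.** A class of measurable functions is *fully rich* for P if it satisfies (1) for the classification loss and for all P-integrable Nemitski losses that are continuous in $t$.

A *learning rule* assigns a measurable function $f_T$ to each sample $T\in(X\times Y)^n$. We require that $(T,x)\mapsto f_T(x)$ is measurable for the completion of $\mathrm P^n\otimes\mathrm P_X$ for every P. The rule is *consistent* for P if $\mathbb E\,\mathcal R_{\mathrm P}(f_T)\to\mathcal R_{\mathrm P}^*$.

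For compact Hausdorff spaces we use the following topological setting instead. Distributions are Radon measures, and products are Radon products, for which Fubini's theorem holds for bounded Borel functions [9, Sect. 7.4]. A *Borel kernel* is Borel measurable on $X\times X$, and a *Borel rule* is Borel measurable on each $(X\times Y)^n\times X$. A Borel kernel is *universally rich* if its RKHS is fully rich for all Radon distributions.

**Definition 2.** Let $\omega_1$ be the first uncountable ordinal. For $\alpha\le\omega_1$, the *lexicographic cube* $\Lambda_\alpha$ is the set $\{0,1\}^\alpha$, ordered by the first differing coordinate. Its $\sigma$-algebra is

$$\mathcal A:=\bigl\{A\subset\Lambda_\alpha:\ p^{-1}(A)\text{ is Lebesgue measurable for all nondecreasing }p:(0,1)\to\Lambda_\alpha\bigr\}.$$

We write $\Lambda:=\Lambda_{\omega_1}$.

All intervals belong to $\mathcal A$. Every subset of $\Lambda_\alpha$ has a supremum and an infimum, so the order topology is compact. A *node* is a binary sequence $s$ of countable length at most $\alpha$. Its *cone* $[s]$ is the set of points extending $s$, which is a closed interval. We write $x|\beta$ for the restriction of $x$ to the coordinates below $\beta$.

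The next definition describes compact spaces whose finite pieces look like a given function class.

**Definition 3.** Let $\mathcal F$ be a non-empty class of functions $Z\to[0,1]$. A non-empty closed set $X\subset[0,1]^\Gamma$ is *modelled on* $\mathcal F$ if for all finite $X_0\subset X$, $\Gamma_0\subset\Gamma$ and all $\varepsilon>0$ there are $z_x\in Z$ and $f_\gamma\in\mathcal F$ with

$$|x_\gamma-f_\gamma(z_x)|<\varepsilon,\qquad x\in X_0,\ \gamma\in\Gamma_0 .$$

Moreover, we say that:

i) $\mathcal F$ is *stable* if there are no $a<b$ such that, for every $n$, some $f_1,\dots,f_n\in\mathcal F$ and $z_1,\dots,z_n\in Z$ satisfy $f_i(z_j)\ge b$ for $i\le j$ and $f_i(z_j)\le a$ for $i>j$.

ii) $\mathcal F$ has *finite dimension at every scale* if there are no $a<b$ such that, for every $n$, some $z_1,\dots,z_n\in Z$ and $f_S\in\mathcal F$, $S\subset\{1,\dots,n\}$, satisfy $f_S(z_j)\ge b$ for $j\in S$ and $f_S(z_j)\le a$ for $j\notin S$.

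Condition ii) is equivalent to finiteness of all fat-shattering dimensions [10], and i) to finiteness of their sequential versions, see [11]. For binary classes they mean finite VC dimension and finite Littlestone dimension, respectively. The latter fact goes back to Shelah and Hodges, see [12].

*Example 1.* The indicators of the singletons of $\mathbb N$ form a stable class that is not totally bounded in the supremum norm. The thresholds on $\mathbb N$ have VC dimension one but are not stable. ◁

## 3 Main Results

We first record where a counterexample cannot be found. A metric space is *essentially separable* if every Borel probability measure is concentrated on a separable subset. By [5], these are the metric spaces that admit a universally consistent rule.

**Proposition 1.** *Let $X$ be a measurable space satisfying one of the following conditions:*

i) *Its $\sigma$-algebra is countably generated.*

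ii) *It is an essentially separable metric space with its Borel $\sigma$-algebra.*

iii) *It has a rule that is consistent for all distributions and measurable for the uncompleted product $\sigma$-algebras.*

*Then some RKHS of bounded measurable functions on $X$ is fully rich for all distributions.*

Our main result shows that learnability alone is not enough.

**Theorem 1.** *The measurable space $(\Lambda,\mathcal A)$ has the following properties:*

i) *There is a learning rule with $\mathcal R_{\mathrm P}(f_T)\to\mathcal R^*_{\mathrm P}$ almost surely for every distribution* P *on $\Lambda\times Y$.*

ii) *Let $H_1,H_2,\dots$ be arbitrary RKHSs over $\Lambda$. Then there are $\theta\in\Lambda$ and a distribution* P *without point masses such that $\mathrm P(y=1)=1/2$, almost surely $y=1$ if and only if $x>\theta$, and for all $j\geq1$, $f\in H_j$ and $c\in\mathbb R$*

$$\{f>c\}\quad\text{or}\quad\{f\le c\}\quad\text{has inner }\mathrm P_X\text{-measure zero.} \tag{2}$$

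*In particular, in ii) we have $\mathcal R^*_{\mathrm P}=0$, while every $\mathrm P_X$-measurable $f\in H_j$ is almost surely constant and every $f\in H_j$ errs with outer probability at least $1/2$.*

The lower bound applies to every method whose output lies, up to an offset, in one of countably many RKHSs fixed in advance. The loss, the regularization, and the way of selecting among these spaces play no role. The rule in i) only compares inputs, and it outputs functions with finitely many steps.

The learnability of $\Lambda$ also cannot be obtained from [5] by a clever choice of metric.

**Corollary 1.** *There is no metric on $\Lambda$ such that, for every probability measure $\mu$ on $\mathcal A$, all open sets are $\mu$-measurable and some separable set has full measure.*

The next result shows that Theorem 1 is sharp in two respects. The length $\omega_1$ cannot be reduced, and countably many kernels cannot be replaced by $\aleph_1$ many. For countable $\alpha$, fix summable weights $w_\beta>0$, $\beta\le\alpha$, and put

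$$k_\alpha(x,x'):=\sum_{\beta\le\alpha}w_\beta\,\mathbf 1_{\{x|\beta\,=\,x'|\beta\}} .$$

**Proposition 2.** *For countable $\alpha$, the RKHS of $k_\alpha$ over $\Lambda_\alpha$ is fully rich for all distributions. For every distribution* P *on $\Lambda\times Y$ there is an $\alpha<\omega_1$ such that the RKHS of $k_\alpha$ over $\Lambda$ is fully rich for* P.

We now turn to the topological setting. The separation persists there, and the kernel matrix itself degenerates.

**Theorem 2.** *Equip $\Lambda$ with its order topology. Some Borel rule is consistent for all Radon distributions on $\Lambda\times Y$. However, for every Borel kernel $k$ there are $a,b\in\mathbb R$ and a Radon distribution* P *with balanced, noise-free threshold labels such that independent inputs $x,x'$ almost surely satisfy*

$$k(x,x')=a\qquad\text{and}\qquad k(x,x)=b,$$

*and every function in the RKHS of $k$ is $\mathrm P_X$-almost surely constant.*

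For this distribution, a rule that sees the training and test inputs only through their kernel matrix has expected error $1/2$ at every sample size.

On the other hand, rich Borel kernels exist far beyond the metrizable spaces of [1].

**Theorem 3.** *Every weakly compact subset of a Banach space, equipped with the weak topology, carries a bounded, universally rich Borel kernel.*

*Example 2.* The unit ball of a non-separable Hilbert space is weakly compact but not weakly metrizable. It therefore has a universally rich Borel kernel but no universal kernel. ◁

Our last result shows that long threshold patterns are the only finite obstruction to the existence of rich Borel kernels.

**Theorem 4.** *Let $\mathcal F$ be a non-empty class of functions $Z\to[0,1]$.*

i) *All compact spaces modelled on $\mathcal F$ have a universal kernel if and only if $\mathcal F$ is totally bounded in the supremum norm.*

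ii) *All of them have a universally rich Borel kernel if and only if $\mathcal F$ is stable.*

iii) *All of them have a Borel rule that is consistent for all Radon distributions if and only if $\mathcal F$ has finite dimension at every scale.*

For a binary class the three conditions are finite cardinality, finite Littlestone dimension, and finite VC dimension. By Example 1 they are all different.

## 4 Proofs

Several ingredients below are classical. Uncountable lexicographic cubes serve as counterexamples in renorming theory [13]. Lemma 3 is the slicing argument from the theory of dentable sets, see [14]. The selection in the proof of Theorem 1 follows Bernstein's construction of non-measurable sets, and the Cantor scheme for Theorem 2 is of Mycielski's type.

We write $\lambda$ for the Lebesgue measure and $\Phi(x):=k(\cdot,x)$ for the canonical feature map. We also use the standard fact that Radon probability measures lift along continuous surjections between compact Hausdorff spaces.

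**Lemma 1.** *Let $(\Pi_n)$ be countably many partitions of $X$ into measurable cells. Assume that $X$ is a cell and that the intersection of two cells is a cell or empty. For summable $w_n>0$ let $H$ be the RKHS of*

$$k(x,x'):=\sum_n w_n\sum_{C\in\Pi_n}\mathbf 1_C(x)\mathbf 1_C(x').$$

*Then $H$ consists of bounded measurable functions. It is fully rich for* P *if every measurable set agrees $\mathrm P_X$-almost surely with a set in the $\sigma$-algebra generated by the cells.*

*Proof.* The elements of $H$ are the functions $\sum_n\sqrt{w_n}\sum_{C\in\Pi_n}a_{n,C}\mathbf 1_C$ with square summable coefficients, so they are bounded and measurable. The span of the cell indicators is an algebra containing the constants. Hence $H$ contains all simple functions over the Boolean algebra generated by the cells. Every bounded measurable function is therefore an almost sure limit of a uniformly bounded sequence in $H$. By [1, Thm. 1], this property implies (1) for all continuous P-integrable Nemitski losses. Applying it to a Bayes classifier gives (1) for the classification loss. □

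Any countable family of measurable partitions can be enlarged to one as in Lemma 1, by adding $\{X\}$ and the common refinements of all finite subfamilies.

*Proof (of Proposition 1).* For i), apply Lemma 1 to the partitions $\{A,X\setminus A\}$, where $A$ runs through a countable generator.

For ii), recall that every metric space has a base $\bigcup_n\mathcal U_n$ in which each $\mathcal U_n$ is a disjoint family. Complete $\mathcal U_n$ to a partition by adding the complement of its union. A separable set of full measure meets only countably many base sets. Thus every open set agrees almost surely with a countable union of cells, and Lemma 1 applies.

For iii), there is a countably generated $\sigma$-algebra $\mathcal B_0$ for whose products the rule is measurable. All $f_T$ are then $\mathcal B_0$-measurable. Consistency for the labels $2\cdot\mathbf 1_A-1$ shows that, under any marginal, every measurable $A$ agrees almost surely with a set in $\mathcal B_0$. Now argue as in i). □

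**Lemma 2.** *Let $\alpha\le\omega_1$, let $\mu$ be a probability measure on $(\Lambda_\alpha,\mathcal A)$, and put $\Psi(x):=\mu(\leftarrow,x]$. Then:*

i) *Every ray $(\leftarrow,x)$ agrees almost surely with a countable union of cones.*

ii) *For $\mu\otimes\mu$-almost all $(x,x')$, the equality $\Psi(x)=\Psi(x')$ implies $x=x'$.*

iii) *Every $A\in\mathcal A$ agrees almost surely with $\Psi^{-1}(E)$ for a Borel set $E\subset[0,1]$.*

*Proof. i).* The ray $(\leftarrow,x)$ is the disjoint union of the cones $C_\beta:=[(x|\beta)0]$ with $x_\beta=1$. These are ordered from left to right by $\beta$. Since well-ordered subsets of $\mathbb R$ are countable, the range of a nondecreasing map on $(0,1)$ meets only countably many $C_\beta$. Hence every union of these cones belongs to $\mathcal A$.

Ulam's theorem [15] states that a finite measure defined on all subsets of $\omega_1$ is concentrated on a countable set. Applying it to $B\mapsto\mu(\bigcup_{\beta\in B,\,x_\beta=1}C_\beta)$ proves i).

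Cones have largest elements, and flipping all bits reverses the order. We thus also obtain, with $\sup\emptyset:=0$,

$$\mu(\leftarrow,x)=\sup_{x'<x}\mu(\leftarrow,x'],\qquad \mu(x,\rightarrow)=\sup_{x'>x}\mu[x',\rightarrow). \tag{3}$$

*ii).* For $u\in(0,1)$ let $q(u):=\inf\{x:\Psi(x)\ge u\}$. Every $x'>q(u)$ satisfies $\mu[x',\rightarrow)\le1-u$, so (3) gives $\Psi(q(u))\ge u$. Consequently,

$$q(u)\le x\iff u\le\Psi(x). \tag{4}$$

By (4), and by (3) applied to both measures, $\mu$ and $\lambda\circ q^{-1}$ agree on all rays. They therefore agree on the $\sigma$-algebra $\mathcal I$ generated by the intervals. Note that $\Psi$ is $\mathcal I$-measurable.

Let $D$ be the countable set of points of positive mass. If $\Psi(q(u))=\Psi(q(u'))$, then (4) gives $q(u)=q(u')$, and for $u\ne u'$ this point lies in $D$. So the $\mathcal I\otimes\mathcal I$-measurable set

$$\{(x,x'):\Psi(x)=\Psi(x')\}\setminus\{(d,d):d\in D\}$$

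pulls back under $q\times q$ into the diagonal. It is thus a null set.

*iii).* Consider the Borel set $U:=\{u:q(u)\notin D\}$. For $u\in U$, (3) and (4) give $q(u)\in J_u:=\Psi^{-1}(\{u\})$. Moreover, $x\in J_u$ and $u<u'$ imply $q(u)\le x<q(u')$. Hence $q$ stays nondecreasing if its values at $u\in U$ are replaced by arbitrary points of $J_u$.

Let $S$ be the set of $u\in U$ for which $J_u$ meets both $A$ and its complement. For $S'\subset S$, modify $q$ on $S$ to a map $p_{S'}$ with values in $A$ on $S'$ and outside $A$ on $S\setminus S'$. Then $S'=p_{S'}^{-1}(A)\setminus p_\emptyset^{-1}(A)$ is Lebesgue measurable. Since all subsets of $S$ are measurable, $\lambda(S)=0$.

Choose Borel sets $E_1\subset(U\cap q^{-1}(A))\setminus S$ and $E_0\subset(U\setminus q^{-1}(A))\setminus S$ whose union has full measure in $U$. Then $\Psi^{-1}(E_1)\subset A$ and $\Psi^{-1}(E_0)\cap A=\emptyset$. The set $D\cup\Psi^{-1}(E_0\cup E_1)\in\mathcal I$ has full measure for $\lambda\circ q^{-1}$, and hence for $\mu$. Finally, by ii), $\Psi^{-1}(\{\Psi(d)\})$ agrees almost surely with $\{d\}$ for $d\in D$. We may therefore take $E:=E_1\cup\Psi(A\cap D)$. □

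For the lower bounds we use the *cone topology* on $\Lambda$, which has the cones as a base. It is finer than the order topology. Call a set *thin* if it is a union of at most $\aleph_1$ sets that are nowhere dense in the cone topology. We need three facts.

(a) *No cone is thin.* Given nowhere dense sets $N_\beta$, $\beta<\omega_1$, start in the cone and choose an increasing chain of nodes $s_\beta$ of length at least $\beta$ with $[s_\beta]\cap N_\beta=\emptyset$. This is possible since the union of a countable chain of nodes is a node. The union of the whole chain is a point outside all $N_\beta$.

(b) *A union of thin sets lying in pairwise disjoint cones is thin.* Indeed, a union of nowhere dense sets lying in pairwise disjoint open sets is nowhere dense.

(c) *If $D$ is not thin, there is a node $s_0$ such that $D\cap[u]$ is not thin for any node $u$ extending $s_0$.* Otherwise a maximal disjoint family of cones in which $D$ is thin would have a dense open union, and $D$ would be thin by (b).

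**Lemma 3.** *Let $H$ be an RKHS over $\Lambda$, let $D\subset\Lambda$ be non-thin, and let $\varepsilon>0$. Then there are a non-thin $D'\subset D$ and an $m\in H$ such that, for every $f\in H$ with $\|f\|=1$, the set*

$$\{x\in D':|f(x)-\langle f,m\rangle|>\varepsilon\}$$

*is thin.*

*Proof.* After shrinking $D$ we may assume that $\Phi$ is bounded on $D$. For non-thin $B\subset D$ put

$$C(B):=\bigcap_{N\text{ thin}}\overline{\operatorname{conv}}\,\Phi(B\setminus N).$$

This set is non-empty by weak compactness, and it increases with $B$. Let $r:=\sup\{\|v\|:v\in C(D)\}$ and $0<\delta<\varepsilon^2/2$. Choose $m\in C(D)$ with $\|m\|^2>r^2-\delta$, and define

$$D':=\{x\in D:\langle m,\Phi(x)\rangle>r^2-\delta\}.$$

If $D'$ were thin, all $v\in C(D)$ would satisfy $\langle m,v\rangle\le r^2-\delta$, which fails for $v=m$. So $D'$ is not thin, and each $v\in C(D')$ satisfies

$$\|v-m\|^2\le2r^2-2(r^2-\delta)<\varepsilon^2 .$$

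If $B:=\{x\in D':f(x)-\langle f,m\rangle>\varepsilon\}$ were not thin, any $v\in C(B)\subset C(D')$ would satisfy $\langle f,v-m\rangle\ge\varepsilon$, a contradiction. The same argument applies to $-f$. □

The next lemma is the core of both lower bounds.

**Lemma 4.** *For every RKHS $H$ over $\Lambda$ there is a node $s$ such that no $f\in H$ is positive on one cone inside $[s]$ and non-positive on another.*

*Proof.* Assume the contrary. For each node $s$ choose $f_s\in H$ of norm one and extensions $s^+,s^-$ of $s$ with $f_s>0$ on $[s^+]$ and $f_s\le0$ on $[s^-]$.

For $\beta<\omega_1$, the union $O_\beta$ of all $[s^+]$ with $s$ of length at least $\beta$ is open and dense. Hence $\bigcap_\beta O_\beta$ has a thin complement. Every point $x$ of this intersection satisfies $f_{x|\alpha}(x)>0$ for uncountably many $\alpha$. By (a), there is thus an $\varepsilon\in\{1/n:n\ge1\}$ for which

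$$D:=\{x:\ f_{x|\alpha}(x)>2\varepsilon\text{ for uncountably many }\alpha<\omega_1\}$$

is not thin. Take $D'$ and $m$ from Lemma 3, and apply (c) to $D'$ to obtain $s_0$.

Let $s$ extend $s_0$. Since $D'\cap[s^-]$ is not thin, it contains a point $x$ with $|f_s(x)-\langle f_s,m\rangle|\le\varepsilon$. Hence $\langle f_s,m\rangle\le\varepsilon$. By Lemma 3 again,

$$N_s:=\{x\in D'\cap[s]:f_s(x)>2\varepsilon\}$$

is thin. Distinct nodes of equal length have disjoint cones, and there are only $\aleph_1$ lengths. So (b) shows that the union of all these $N_s$ is thin. By the definition of $D$, this union contains $D'\cap[s_0]$, which contradicts the choice of $s_0$. □

*Proof (of Theorem 1). i).* Consider the labellings of the distinct sample points that change sign at most $\sqrt n$ times along the order. Among those with the fewest training errors, take the lexicographically first. Give $x$ the label of the largest sample point not exceeding $x$, or of the smallest sample point if there is none.

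On $\mathbb R$ this rule is Borel measurable. It minimizes the empirical risk over all classifiers with at most $\sqrt n$ sign changes. These classes have VC dimension at most $\sqrt n+1$, and their optimal risks tend to the Bayes risk because finite unions of intervals approximate Borel sets in measure. The VC inequality and the Borel–Cantelli lemma give almost sure consistency for every distribution on $\mathbb R\times Y$, see [16, Chs. 12 and 18].

Now let P be a distribution on $\Lambda\times Y$, and apply Lemma 2 to $\mathrm P_X$. By part ii), the points $x_1,\dots,x_n,x$ are almost surely ordered as their images under $\Psi$, ties included. So $f_T(x)$ almost surely equals the prediction at $\Psi(x)$ of the rule trained on $(\Psi(x_i),y_i)_{i\le n}$. This gives the required measurability and shows that the two risks agree almost surely. By part iii), the Bayes risks agree as well.

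*ii).* We first reduce to one RKHS. Adding $1$ to the kernel $k_j$ of $H_j$, we may assume that $H_j$ contains the constants and that $d_j(x):=\sqrt{k_j(x,x)}\ge1$. The RKHS $H$ of

$$k(x,x'):=\sum_j2^{-j}\frac{k_j(x,x')}{d_j(x)d_j(x')}$$

contains $(f-c)/d_j$ for all $f\in H_j$ and $c\in\mathbb R$. It thus suffices to obtain (2) for $f\in H$ and $c=0$.

Let $s$ be the node from Lemma 4. For $t\in(0,1)$, let $C_t$ be the cone of the node obtained by appending to $s$ the binary expansion of $t$ that does not end in ones. Then $C_t$ lies strictly to the left of $C_{t'}$ for $t<t'$.

Next we reduce the number of functions to $\mathfrak c:=2^{\aleph_0}$. We construct increasing sets $X_\beta\subset\Lambda$, $\beta<\omega_1$, starting from $\emptyset$ and taking unions at limits. To obtain $X_{\beta+1}$, consider each $f\in\overline{\operatorname{span}}\,\Phi(X_\beta)$, each $t$, and each value taken by $\operatorname{sign}f$ on $C_t$, and add a point of $C_t$ at which this value is taken. The closed span of at most $\mathfrak c$ vectors has at most $\mathfrak c^{\aleph_0}=\mathfrak c$ elements. Hence all $X_\beta$, their union $X_*$, and $H_*:=\overline{\operatorname{span}}\,\Phi(X_*)$ have cardinality at most $\mathfrak c$. Each $f\in H_*$ already appears at a countable stage, and therefore

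$$\operatorname{sign}f\text{ takes the same values on }C_t\cap X_*\text{ as on }C_t,\qquad f\in H_*,\ t\in(0,1). \tag{5}$$

We now select points $q(t)\in C_t\cap X_*$. List as $(f_\xi,K_\xi)$, $\xi<\mathfrak c$, all pairs of an $f\in H_*$ and an uncountable compact $K\subset(0,1)$. Each such $K$ has $\mathfrak c$ points, so at stage $\xi$ we can take distinct $t,t'\in K_\xi$ not taken before. If $\operatorname{sign}f_\xi$ is non-constant on both $C_t$ and $C_{t'}$, we use (5) to choose $q(t)$ and $q(t')$ at which it has opposite values. After all stages, the remaining values $q(t)\in C_t\cap X_*$ are chosen arbitrarily.

The map $q$ is strictly increasing. It also has the following property: if $f\in H_*$ and $\operatorname{sign}f\circ q$ is constant on an uncountable compact $K$, then $\operatorname{sign}f$ has this constant value on all of $C_t$ for some $t\in K$.

Let P be the law of $(q(t),\operatorname{sign}(t-1/2))$ for uniformly distributed $t$, and put $\theta:=q(1/2)$. Then P has no point masses and has the stated labels. Suppose that, for some $f\in H$, both $\{f>0\}$ and $\{f\le0\}$ have positive inner measure. Their preimages under $q$ then contain uncountable compact sets. The orthogonal projection $f_*$ of $f$ onto $H_*$ agrees with $f$ on $X_*$. Hence $f_*$ is positive on some $C_t$ and non-positive on some $C_{t'}$. This contradicts Lemma 4 and proves (2).

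If $f\in H_j$ is $\mathrm P_X$-measurable, (2) gives $\mathrm P_X(f>c)\in\{0,1\}$ for all $c$, so $f$ is almost surely constant. For arbitrary $f\in H_j$, (2) shows that a measurable set of correctly classified pairs $(x,y)$ contains only one label, up to a null set. Its probability is thus at most $1/2$. □

*Proof (of Corollary 1).* Given such a metric, take a base $\bigcup_n\mathcal U_n$ with disjoint families $\mathcal U_n$. Apply Theorem 1 to the kernels $\sum_{U\in\mathcal U_n}\mathbf 1_U(x)\mathbf 1_U(x')$. For the resulting P, every base set has measure $0$ or $1$. A separable set of full measure meets only countably many base sets, and these separate its points. Hence $\mathrm P_X$ is a point mass, a contradiction. □

*Proof (of Proposition 2).* The kernel $k_\alpha$ has the form considered in Lemma 1, and its cells are the cones of length at most $\alpha$. By Lemma 2 and (4), the rays $(\leftarrow,q(r))$ with rational $r\in(0,1)$ generate $\mathcal A$ up to $\mathrm P_X$-null sets. By part i) of that lemma, countably many cones do so as well. On $\Lambda_\alpha$ their lengths are at most $\alpha$, and on $\Lambda$ they have a countable upper bound. □

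*Proof (of Theorem 2).* For a node $s$, the points $s011\ldots$ and $s100\ldots$ are adjacent. So the ray $R_s:=[s100\ldots,\rightarrow)$ is open and closed in the order topology. These rays separate points. Their indicators therefore embed $\Lambda$ homeomorphically as a space modelled on the thresholds of $\mathbb N$. The consistent rule is now provided by part iii) of Theorem 4, whose proof does not use the present theorem.

Let $k$ be a Borel kernel with RKHS $H$, and call a product of two cones a *box*. Consider the sets $B\subset\Lambda^2$ such that every box contains a box that is inside $B$ or disjoint from $B$. They include the open sets. They also form a $\sigma$-algebra, since the intersection of a decreasing sequence of boxes is a box. Treating the sets $\{k>r\}$, $r\in\mathbb Q$, one after another, we see that every box contains a box on which $k$ is constant. Likewise, every cone contains a cone on which $k(x,x)$ is constant.

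Apply Lemma 4 to the kernel $k+1$, and extend the resulting node $s$ so that $k(x,x)=b$ on $[s]$. If an $f\in H$ is constant on each of two cones inside $[s]$, the two values must coincide.

Suppose that $k=a$ on $[u]\times[v]$ and $k=a'$ on $[u']\times[v']$, where both boxes lie in $[s]^2$. Choose $[u'']\times[v'']\subset[u]\times[v']$ on which $k$ has a constant value $a''$. For $x\in[u'']$, the function $k(x,\cdot)$ shows $a=a''$. For $x'\in[v'']$, the function $k(\cdot,x')$ shows $a''=a'$. Hence there is one number $a$ such that every box in $[s]^2$ contains a box on which $k=a$.

We define nodes $s_w$ for finite binary words $w$. Put $s_\emptyset:=s$, and choose $[s_{w0}]\times[s_{w1}]\subset[s_w0]\times[s_w1]$ on which $k=a$. The set $K:=\bigcap_n\bigcup_{|w|=n}[s_w]$ is compact in the order topology, and the map $\pi:K\to\{0,1\}^{\mathbb N}$ recording the branch is continuous and onto. Lift the fair coin-tossing measure to a Radon measure $\mu$ on $K$, and give the label $1$ exactly to the points of $R_s$. These labels are balanced.

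By construction and symmetry, $k(x,x')=a$ whenever $\pi(x)\ne\pi(x')$, which holds almost surely. Moreover, each $\Phi(x')$ with $x'\in K$ equals $a$ almost surely. Functions orthogonal to $\Phi(K)$ vanish on $K$. So on $K$ every $f\in H$ is the pointwise limit of a sequence in $\operatorname{span}\Phi(K)$, and is therefore almost surely constant. □

*Proof (of Theorem 3).* By the Amir–Lindenstrauss theorem [17], the given space $X$ is homeomorphic to a weakly compact subset of some $c_0(\Gamma)$, where it carries the topology of pointwise convergence. Splitting each coordinate into its positive and negative parts, we may assume that all coordinates are non-negative.

For rational $r>0$, partition $X$ according to the finite set $S_r(x):=\{\gamma:x_\gamma>r\}$. Two points lie in the same cell exactly when

$$|S_r(x)|=|S_r(x')|=|S_r(x)\cap S_r(x')|.$$

All three functions are lower semicontinuous on $X\times X$. So the cells are Borel sets, and Lemma 1 yields a bounded Borel kernel.

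Let $\mu$ be a Radon probability measure on $X$. Within the Borel set $\{x:|S_r(x)|=n\}$ the cells are relatively open, so a compact subset meets only finitely many of them. By inner regularity, countably many cells of each partition carry $\mu$. Since $\{x:x_\gamma>r\}$ is a union of cells, each coordinate agrees almost surely with a function that is measurable for the $\sigma$-algebra generated by the cells. Polynomials in the coordinates are dense in $C(X)$, and hence in $L_1(\mu)$. This verifies the hypothesis of Lemma 1. □

*Proof (of Theorem 4).* We will twice use a compactness argument. For sets $I$ and $\Gamma$, let $\mathcal M$ be the closure in $[0,1]^{I\times\Gamma}$ of the matrices $(f_\gamma(z_i))$ with $f_\gamma\in\mathcal F$ and $z_i\in Z$. For $M\in\mathcal M$, the closure of the set of rows of $M$ is modelled on $\mathcal F$. A family of closed conditions can be satisfied in $\mathcal M$ whenever each finite subfamily can.

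*i).* Let $\mathcal F$ be totally bounded and $X$ be modelled on $\mathcal F$. If $n$ coordinate functions have mutual distances greater than $\varepsilon$ in $C(X)$, finitely many points witness this. So $\mathcal F$ contains $n$ such functions too. The coordinates thus form a totally bounded subset of $C(X)$, and countably many of them separate points. Hence $X$ is metrizable and has a universal kernel by [1, Thm. 2].

Otherwise $\mathcal F$ has an infinite $\varepsilon$-separated subset. Let $\Gamma:=\omega_1$, let $I$ consist of its two-element subsets, and require $|M_{i\gamma}-M_{i\gamma'}|\ge\varepsilon$ for $i=\{\gamma,\gamma'\}$. Compactness yields a space $X$ modelled on $\mathcal F$ for which $C(X)$ is not separable. This space is not metrizable, so it has no universal kernel.

*ii).* Let $\mathcal F$ be stable and $X\subset[0,1]^\Gamma$ be modelled on $\mathcal F$. By Grothendieck's criterion [18], $X$ is relatively weakly compact in $\ell_\infty(\Gamma)$ provided that

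$$\lim_i\lim_jx^j_{\gamma_i}=\lim_j\lim_ix^j_{\gamma_i}$$

for all sequences $(x^j)\subset X$ and $(\gamma_i)\subset\Gamma$ for which both sides exist.

Suppose that the two sides have different values $b$ and $a$. Choosing indices alternately, we find subsequences for which $x^j_{\gamma_i}$ is within $|b-a|/4$ of $b$ for $i\le j$, and within $|b-a|/4$ of $a$ for $i>j$. If $b<a$, we reverse finite sections by $i\mapsto n+2-i$ and $j\mapsto n+1-j$. In both cases, approximating finite sections by $\mathcal F$ contradicts stability. As $X$ is weakly closed, it is weakly compact. Its weak and product topologies then coincide, and Theorem 3 applies.

Conversely, let $a<b$ witness that $\mathcal F$ is not stable. In a long threshold pattern, colour each pair $i<j$ by the cell of a grid of mesh $1/n$ that contains $(f_i(z_j),f_j(z_i))$. Ramsey's theorem gives a homogeneous set of size $2n$, which we relabel as $1,\dots,2n$. The values $f_{2i-1}(z_{2j})$ are then within $1/n$ of some $b_n\ge b$ for $i\le j$, and within $1/n$ of some $a_n\le a$ for $i>j$.

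Let $(a',b')$ be an accumulation point of $(a_n,b_n)$. The coordinates $a'+(b'-a')\mathbf 1_{R_s}$ embed $\Lambda$ as a space modelled on $\mathcal F$. By Theorem 2 it has no universally rich Borel kernel.

*iii).* Let $\mathcal F$ have finite dimension at every scale and $X$ be modelled on $\mathcal F$. By [10], for each $\varepsilon>0$ the restriction of $\mathcal F$ to $N$ points can be covered by $e^{o(N)}$ closed supremum norm balls of radius $\varepsilon$, uniformly in the points. The coordinate functions of $X$ inherit this bound.

Let $\mathcal G_j$ consist of the functions $\varphi(x_{\gamma_1},\dots,x_{\gamma_j})$, where $\varphi:[0,1]^j\to[-1,1]$ is $j$-Lipschitz for the supremum norm. Cover the maps $\varphi$ with radius $1/(2j)$ and the coordinates with radius $1/(2j^2)$. This shows that, for fixed $j$, the restriction of $\mathcal G_j$ to any $N$ points is covered by $M_j(N)=e^{o(N)}$ balls of radius $1/j$ with centres in $[-1,1]^N$.

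Given $n$ samples, put $m:=\lfloor(n+1)/2\rfloor$, keep the first $2m-1$ samples, and denote the test point by $x_{2m}$. Let $V$ be the set of $v\in(j^{-1}\mathbb Z\cap[-1,1])^{2m}$ for which some $g\in\mathcal G_j$ satisfies $|v_i-g(x_i)|<1/j$ for all $i\le2m$. Write

$$A(v):=\frac1m\sum_{i\le m}(v_i-y_i)^2,\qquad B(v):=\frac1m\sum_{i>m}(v_i-y_i)^2 .$$

We define $f_T(x_{2m})$ as the average of $v_{2m}$ over the minimizers of $A$ in $V$. For fixed $v$, the condition $v\in V$ is open in $(x_1,\dots,x_{2m})$. So this is a Borel rule.

Let $L$ be the least squares loss. Jensen's inequality and the exchangeability of the last $m$ samples give

$$\mathbb E\,\mathcal R_{L,\mathrm P}(f_T)\le\mathbb E\min_VA+\mathbb E\max_V(B-A).$$

Since $L$ is $4$-Lipschitz on $[-1,1]$, the first term is at most $\inf_{\mathcal G_j}\mathcal R_{L,\mathrm P}+4/j$. For the second, swap the samples $i$ and $m+i$ independently at random. This turns it into $\mathbb E\max_Vm^{-1}\sum_{i\le m}\sigma_i\Delta_i(v)$, with independent fair signs $\sigma_i$ and loss differences $\Delta_i(v)\in[-4,4]$. Replacing $v$ by a covering centre within distance $2/j$ changes $\Delta_i(v)$ by at most $16/j$. The maximal inequality for finitely many Rademacher sums now yields

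$$\mathbb E\,\mathcal R_{L,\mathrm P}(f_T)\le\inf_{g\in\mathcal G_j}\mathcal R_{L,\mathrm P}(g)+\frac{20}j+4\sqrt{\frac{2\ln M_j(2m)}m}.$$

Let $j=j(m)\to\infty$ so slowly that the last term tends to zero. This choice does not depend on P. The classes $\mathcal G_j$ increase, and by the Stone–Weierstrass theorem their union is dense in the unit ball of $C(X)$. So for Radon P the right-hand side tends to $\mathcal R^*_{L,\mathrm P}$. The excess classification risk is at most the square root of the excess least squares risk, and consistency follows.

Conversely, let $a<b$ witness infinite dimension. Let $\Gamma:=\omega_1$, let $I$ be its power set, and require $M_{S\gamma}\ge b$ for $\gamma\in S$ and $M_{S\gamma}\le a$ otherwise. Compactness yields a space $X$ modelled on $\mathcal F$. The indicators of the sets $A_\gamma:=\{x:x_\gamma\ge b\}$ map $X$ continuously onto $\{0,1\}^\Gamma$. Lift the fair coin-tossing measure to a Radon measure $\mu$ on $X$. Then $\mu(A_\gamma\triangle A_{\gamma'})=1/2$ for $\gamma\ne\gamma'$.

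Fix a Borel rule. For each $n$ and each label vector, $\operatorname{sign}f_T(x)$ is a bounded Borel function on $X^{n+1}$. It is thus a $\mu^{n+1}$-almost sure limit of a sequence of polynomials in the coordinates. Let $\mathcal B_0$ be generated by the countably many coordinates that occur. By Fubini's theorem, for almost all inputs and all labels, $\operatorname{sign}f_T$ lies in the closed separable subspace $L_1(\mathcal B_0,\mu)$ of $L_1(\mu)$.

If the rule were consistent for each of the labellings $2\cdot\mathbf 1_{A_\gamma}-1$, all of them would lie in this subspace. This is impossible, since there are uncountably many of them at mutual distance one. □
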